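# A Dichotomy for FPT Extended Formulations on Hereditary Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vertex covers of size $k$ have fixed-parameter tractable (FPT) extended formulations in all graphs, whereas independent sets of size $k$ do not. We determine the hereditary graph classes on which every problem expressible in first-order logic has FPT extended formulations. They are exactly the monadically dependent classes. On such a class, for each fixed formula and each $\epsilon>0$, the convex hull of the solutions has extension complexity $O(n^{1+\epsilon})$. On any other hereditary class, even the polytopes of induced subgraph isomorphism have no FPT extended formulations. No complexity-theoretic assumption is used.

*Keywords:* extended formulation, fixed-parameter tractable, independent set, dominating set, first-order logic, monadic dependence

## 1. Introduction

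Buchanan [4] showed that the convex hull of the vertex covers of size $k$ in an $n$-vertex graph has an extended formulation with $O(1.47^k+kn)$ inequalities. Formulations of size $f(k)n^{O(1)}$ are called FPT. He asked whether they also exist for $\mathrm{STAB}_k(G)$, the convex hull of the independent sets of size $k$. Gajarský, Hliněný and Tiwary [9] showed that they do not exist for arbitrary graphs, but that they do for classes of bounded expansion. This leaves the question of where the boundary lies.

To ask this for many problems at once, we describe a problem by a first-order formula $\varphi(x_1,\dots,x_k)$. Variables range over vertices. The atoms test equality, adjacency, and membership in given vertex sets called *colors*. For example, $\forall y\,\bigvee_i (y=x_i\vee y\sim x_i)$ says that $x_1,\dots,x_k$ dominate the graph. For a colored graph $G=(V,E)$, let $\varphi(G)\subseteq V^k$ be the set of tuples that satisfy $\varphi$. Writing $e_v\in\mathbb R^V$ for the unit vectors, define

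$$P(R):=\mathrm{conv.hull}\{(e_{v_1},\dots,e_{v_k})\mid (v_1,\dots,v_k)\in R\}\qquad (R\subseteq V^k),$$
$$P_\varphi(G):=P(\varphi(G)).$$

The polytopes of vertex covers, independent sets and dominating sets of size $k$ are linear images of such polytopes, obtained by adding up the $k$ blocks. Another example is the *induced subgraph polytope* $\mathrm{IND}_F(G)$ of a graph $F$ on $[k]=\{1,\dots,k\}$. Here $R$ consists of the tuples for which $i\mapsto v_i$ is an isomorphism from $F$ onto an induced subgraph of $G$.

### 1.1. Our contributions

A graph class is *hereditary* if it is closed under taking induced subgraphs. Our main result (Theorem 6) is that each hereditary class $\mathcal C$ behaves in one of two ways.

- If $\mathcal C$ is monadically dependent (Definition 2), then $P_\varphi(G)$ has an extended formulation of size $O(n^{1+\epsilon})$ for all $G\in\mathcal C$. The hidden constant depends on $\mathcal C$, $\varphi$ and $\epsilon>0$.
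- Otherwise, there are graphs $F$ with arbitrarily many vertices $k$ such that $\mathrm{IND}_F(G)$ needs size $n^{\Omega(\sqrt k)}$ for infinitely many $G\in\mathcal C$.

The upper bound does not require $\mathcal C$ to be hereditary. Monadically dependent classes include all nowhere dense classes, all classes of bounded twin-width, and all classes obtained from these by first-order transductions [19]. They may therefore contain very dense graphs. Our results concern the size of formulations, and we make no claim about the time needed to construct them.

The main step is a covering statement (Proposition 1). It supplies pairs of vertex sets $(X,Y)$ that interact only through matrices of low rank. Every small vertex set is split by one of the pairs, and each vertex lies in few pairs. This lets us write $P_\varphi(G)$ as the convex hull of products of polytopes with fewer variables, at almost no loss in size.

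### 1.2. Preliminaries and related work

**Definition 1.** *The* extension complexity $\mathrm{xc}(P)$ *of a polytope $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image.*

Passing to a face or a linear image does not increase extension complexity, and $\mathrm{xc}(P\times Q)\le \mathrm{xc}(P)+\mathrm{xc}(Q)$. As in [4], we combine formulations by disjunctive programming.

**Theorem 1** (Balas [1]). *For polytopes $P_1,\dots,P_m$ in the same space,* $\mathrm{xc}(\mathrm{conv.hull}\bigcup_i P_i)\le\sum_i(1+\mathrm{xc}(P_i))$.

A set family *shatters* $A$ if every subset of $A$ is the intersection of $A$ with a member of the family. The *VC-dimension* is the largest size of a shattered set. A formula $\psi(\bar x;\bar y)$ defines a family with one member $\{\bar b\mid \psi(\bar a;\bar b)\}$ for each tuple $\bar a$.

**Definition 2.** *A graph class $\mathcal C$ is* monadically dependent *if, for each formula $\psi(\bar x;\bar y)$, this family has bounded VC-dimension over all colorings of all graphs in $\mathcal C$.*

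By a theorem of Baldwin and Shelah [2], it is equivalent to require that no first-order transduction produces all graphs from $\mathcal C$; see also [19].

We call a relation on $V(G)$ *definable* if a fixed formula, independent of $G$, defines it in a suitable coloring of $G$. Graphs whose edge relations are definable in members of a monadically dependent class again form such a class, by substitution of formulas.

**Theorem 2.** *Let $\mathcal F$ be a family of subsets of an $m$-element set, with VC-dimension at most $d$.*

1. (Sauer–Shelah lemma [21]) $|\mathcal F|\le (m+1)^d$.
2. (Haussler et al. [11]) *At most $d|\mathcal F|$ pairs of members of $\mathcal F$ differ in exactly one element.*

A $\le\ell$-*subdivision* of a graph replaces its edges by internally disjoint paths with at most $\ell$ inner vertices each. A class is *nowhere dense* if, for every $\ell$, some complete graph has no $\le\ell$-subdivision that is a subgraph of a member of the class.

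Given a linear order on the vertices of a graph $H$, let $W_r[v]$ be the set of vertices $u$ for which some path of length at most $r$ from $v$ to $u$ has $u$ as its smallest vertex. This set includes $v$. The *weak coloring number* $\mathrm{wcol}_r(H)$ is the minimum of $\max_v|W_r[v]|$ over all orders.

**Theorem 3** (see [17, 22]).

1. *The graphs $K$ in a nowhere dense class satisfy $|E(K)|\le |V(K)|^{1+o(1)}$.*
2. *For each $r$ there is a constant $a_r\ge1$ with the following property. If $D\ge2$, and every graph $K$ that has a $\le 2r$-subdivision in $H$ satisfies $|E(K)|\le D|V(K)|$, then $\mathrm{wcol}_r(H)\le D^{a_r}$.*

The closest earlier result is that of Gajarský et al. [9], which covers first-order polytopes on classes of bounded expansion. Their method, based on low tree-depth colorings, also reaches independent sets and other existential formulas on nowhere dense classes. To our knowledge, our upper bound for general formulas is new even for nowhere dense classes. Kolman et al. [15] treat the stronger monadic second-order logic on graphs of bounded treewidth.

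Monadic dependence has been proposed as the dividing line for FPT *algorithms* for first-order problems on hereditary classes [19]. Such algorithms were found for nowhere dense classes [10], and Dreier, Mählmann and Toruńczyk [6] proved the hardness direction. Algorithms do not in general yield small formulations, as the matching polytope shows [20], and we use none.

Several of our tools come from this literature. Lemma 1 is a quantitative variant of Dvořák's passage from subdivisions to induced subdivisions [7]. Lemma 2 is due to Dreier et al. [5]. They use it to bound radius-one merge-width, which is closely related to Lemma 3. Proposition 1 uses the smallest vertex of a ball, as do the neighborhood covers in [10], together with random covering in the manner of [13, 16]. A qualitative separation property of monadically dependent classes appears in [3].

## 2. Separating Small Vertex Sets

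In this section and the next, $\mathcal C$ is a fixed monadically dependent class. Ranks are taken over the two-element field.

**Definition 3.** *Sets $X,Y\subseteq V(G)$ are* $(\rho,t)$-separated *if $V(G)$ can be partitioned into possibly empty layers $L_0,\dots,L_\rho$ such that $X\subseteq L_0$, $Y\subseteq L_\rho$, and the $L_i\times L_j$ submatrix of the adjacency matrix has rank at most $t$ whenever $|i-j|\ge2$.*

We will find separated sets by encoding $G$ in a sparse definable graph. The first lemma bounds the weak coloring numbers of such a graph. It is essential that the exponent $c_r$ does not depend on the class.

**Lemma 1.** *For each $r\ge1$ there is a constant $c_r\ge1$ with the following property. Let $\mathcal H$ be a monadically dependent class. If an $n$-vertex graph $H\in\mathcal H$ has an orientation with out-degrees at most $s$, where $s\ge1$, then*
$$\mathrm{wcol}_r(H)\le s^{c_r}n^{o(1)}.$$
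*The $o(1)$ term depends only on $\mathcal H$ and $r$.*

*Proof.* Put $\ell=2r$. Let $\mathcal K$ consist of the graphs that become an induced subgraph of a member of $\mathcal H$ after each edge is suitably subdivided between $1$ and $\ell$ times. This class is closed under subgraphs.

We claim that $\mathcal K$ is nowhere dense. If not, there is an $L$ such that every graph $J$ has a subdivision, with paths of length at most $L$, that is induced in a member of $\mathcal H$. Color the subdividing vertices red. The formula "$x$ and $y$ are distinct and joined by a path of length at most $L$ whose inner vertices are red" then defines $J$ on the branch vertices. This formula has unbounded VC-dimension, a contradiction.

By Theorem 3, there is thus a function $\tau=\tau(n)=n^{o(1)}$ such that all $K'\in\mathcal K$ with at most $n$ vertices satisfy $|E(K')|\le\tau|V(K')|$.

Now suppose that $H$ contains a $\le\ell$-subdivision of a graph $K$. Discard the paths whose ends are adjacent in $H$. Shorten each other path to an induced path, which still has an inner vertex. Then discard the paths whose interior receives an arc from a branch vertex. In total, at most $2s|V(K)|$ paths are discarded.

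Call the branch vertices and the interiors of the remaining paths *pieces*. Mark each piece independently with probability $p=1/(6\ell s)$.

- A branch vertex *survives* if it is marked and sends no arc to a marked piece.
- An interior *survives* if it is marked, both ends of its path survive, and it sends no arc to a marked piece other than itself and these ends.

For an interior to survive, three pieces must be marked and at most $(\ell+2)s\le3\ell s$ pieces must be unmarked. The discarding step ensures that the latter pieces differ from the former three. Hence each interior survives with probability at least $p^3/2$.

Every edge between two surviving pieces is an arc from an interior to an end of its own path. Since that path is induced, the edge belongs to it. The survivors therefore induce a subdivision of a member of $\mathcal K$, and at most $\tau|V(K)|$ interiors survive. Taking expectations gives
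$$|E(K)|\le\bigl(2s+2\tau(6\ell s)^3\bigr)|V(K)|.$$
The lemma follows from Theorem 3 with $c_r=3a_r$. $\square$

The *trace* of a vertex $v$ on a set $A$ is $N(v)\cap A$. The next lemma, and the idea of proving it by lowering the VC-dimension, are from [5]. We include a proof of the form we need.

**Lemma 2** (Dreier et al. [5]). *If $G\in\mathcal C$ has $n$ vertices and $\emptyset\neq A\subseteq V(G)$, then there are at most $|A|n^{o(1)}$ distinct traces on $A$. The $o(1)$ term depends only on $\mathcal C$.*

*Proof.* Let $d\ge1$ bound the VC-dimension of the neighborhoods in graphs of $\mathcal C$. Put $A_0=A$, and let $B_0$ contain one vertex for each trace on $A$.

At stage $i$ we have sets $A_i\subseteq A$ and $B_i\subseteq B_0$, and definable maps $f_1,\dots,f_i:B_i\to A$. A *fiber* is a class of vertices of $B_i$ with the same value of $(f_1,\dots,f_i)$. We maintain that, within each fiber, the traces on $A_i$ are distinct and form a family of VC-dimension at most $d-i$.

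First we show that there are at most $|A|n^{o(1)}$ fibers. This is clear for $i=0$. For $1\le i\le d$, the graph with arcs $b\to f_j(b)$, omitting loops, is definable and has out-degrees at most $d$. By Lemma 1, it has an order in which all sets $W_2[v]$ have size at most $w=n^{o(1)}$. For $b\in B_i$, let $a$ be the largest of the vertices $f_j(b)$. If $b\le a$, then $b\in W_2[a]$. Otherwise every $f_j(b)$ lies in $W_2[a]$. So there are at most $|A|(w+w^d)$ fibers.

Stop if there are at least $|B_i|/2$ fibers. This happens by stage $d$, when all fibers are singletons. It remains to show that, if we have not stopped, we can pass to the next stage with $|B_{i+1}|=\Omega(|B_i|/\log^2 n)$.

For $X\subseteq A_i$, let $t(X)$ count the distinct pairs (fiber, trace on $X$) that occur in $B_i$, and put
$$e(X):=\sum_{a\in X}\bigl(t(X)-t(X\setminus\{a\})\bigr).$$
Delete the elements of $A_i$ one at a time, always choosing one that decreases $t$ the least. A deletion from $X$ costs at most $e(X)/|X|$. Since $t(A_i)-t(\emptyset)\ge|B_i|/2$, some $X$ satisfies $e(X)\ge |B_i|/(2+2\ln n)$. Fix this $X$, and let $B'\subseteq B_i$ contain one vertex for each pair counted by $t(X)$.

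Call $a\in X$ a *pivot* of $b\in B'$ if some $b'\in B'$ in the same fiber has a trace on $X$ that differs from that of $b$ exactly at $a$. There are $e(X)$ such pairs $\{b,b'\}$. Apply Theorem 2 in each fiber to the vertices that have a pivot. It shows that at least $e(X)/d$ vertices have one.

Choose $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$, and put each element of $X$ in a set $Z$ independently with probability $2^{-j}$. For a vertex with $m\ge1$ pivots, one value of $j$ satisfies $1/4<m2^{-j}\le1/2$. Given that value, exactly one of its pivots lies in $Z$ with probability at least $1/8$. So we can fix $Z$ such that $\Omega(|B_i|/\log^2n)$ vertices $b$ have exactly one pivot in $Z$. Call this pivot $f_{i+1}(b)$.

Of these vertices, keep either those adjacent to $f_{i+1}(b)$ or those not adjacent to it, whichever are more numerous. They form $B_{i+1}$, and we put $A_{i+1}=X$. The new map is definable using colors for $X$, $B'$, $Z$ and $B_{i+1}$.

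In a new fiber with pivot $a$, all traces agree at $a$, and changing any of them at $a$ gives a trace of the old fiber. Thus, if the new fiber shatters a set $Q$, then $a\notin Q$ and the old fiber shatters $Q\cup\{a\}$. The VC-dimension has dropped, as required. $\square$

For a graph $H$ and a vertex set $S$, let $H\ominus S$ be obtained by deleting all edges incident with $S$.

**Lemma 3.** *Fix $0<\delta<1$ and put $h=\lceil1/\delta\rceil$. For every $G\in\mathcal C$ with sufficiently many vertices $n$, there is a graph $H$ on $V=V(G)$ such that:*

1. *$H$ is defined in a coloring of $G$ by a formula that depends only on $h$;*
2. *$H$ has an orientation with out-degrees at most $n^{3\delta}$;*
3. *for all $S,X,Y\subseteq V$, if $X$ and $Y$ are at distance at least $4$ in $H\ominus S$, then the $X\times Y$ submatrix of the adjacency matrix of $G$ has rank at most $(4h+2)|S|$.*

*Proof.* Neighborhoods refer to $G$. Put $s=3n^{2\delta}\ln n$. We construct sets $V=R_0\supseteq R_1\supseteq\dots\supseteq R_h$.

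Given $R_i$, choose $A_i\subseteq R_i$ of size at most $2|R_i|n^{-2\delta}$ that meets every set $(N(a)\triangle N(b))\cap R_i$ with more than $s$ elements. Such a set exists. Indeed, sampling with probability $n^{-2\delta}$ violates the size bound with probability at most $1/2$, and misses one of these sets with probability at most $n^2\cdot n^{-3}$.

Let $R_{i+1}\subseteq R_i$ contain one vertex for each trace on $A_i$ that occurs in $R_i$. Let $p_i:R_i\to R_{i+1}$ send each vertex to the representative of its trace. By Lemma 2, $|R_{i+1}|\le\max\{1,|R_i|n^{-\delta}\}$ for large $n$, so $|R_h|=1$. For $a\in R_i$, the set
$$D_i(a):=\bigl(N(a)\triangle N(p_i(a))\bigr)\cap R_i$$
misses $A_i$ and hence has at most $s$ elements.

Let $g_0$ be the identity on $V$, and let $g_{i+1}=p_i\circ g_i$. Form $H$ from all arcs $v\to g_i(v)$ and all arcs $a\to b$ with $a\in R_i$ and $b\in D_i(a)$, omitting loops. The out-degrees are at most $h(s+1)\le n^{3\delta}$. The graph is definable using colors for the sets $R_i$ and $A_i$. This proves the first two claims.

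Write $[\,\cdot\,]$ for the truth value of a statement. In $[u\sim v]$, replace the two vertices alternately by their images under $p_0,p_1,\dots$. At the end they coincide, and so are not adjacent. Recording the changes gives
$$[u\sim v]=\sum_{i=0}^{h-1}\Bigl([g_i(v)\in D_i(g_i(u))]+[g_{i+1}(u)\in D_i(g_i(v))]\Bigr)\pmod 2. \tag{1}$$

Each of the $2h$ terms has the form $M(g(u),g'(v))$. When it equals $1$, consecutive members of the sequence $u,g(u),g'(v),v$ are equal or adjacent in $H$. For $u\in X\setminus S$ and $v\in Y\setminus S$, the distance assumption then forces $g(u)\in S$ or $g'(v)\in S$. On these rows and columns the term therefore equals
$$\sum_{a\in S}[g(u)=a]\,M(a,g'(v))+\sum_{b\in S}[g(u)\notin S]\,M(g(u),b)\,[g'(v)=b],$$
where $M$ is taken to be zero outside its domain. This matrix has rank at most $2|S|$. Summing over the terms of (1), and adding $2|S|$ for the rows and columns indexed by $S$, proves the third claim. $\square$

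A pair $(X,Y)$ of disjoint sets *splits* a set $T$ if $T\subseteq X\cup Y$ and $T$ meets both $X$ and $Y$.

**Proposition 1.** *Fix $k\ge2$, $\rho\ge1$ and $0<\epsilon\le1$. Every $G\in\mathcal C$ with sufficiently many vertices $n$ has a family of $(\rho,n^\epsilon)$-separated pairs $(X,Y)$ such that:*

1. *every $T\subseteq V(G)$ with $2\le|T|\le k$ is split by some pair;*
2. *every vertex belongs to $X\cup Y$ for at most $n^\epsilon$ pairs.*

*Proof.* Put $\ell=3\rho$, $r=3\ell(k+1)$ and $\delta=\epsilon/(6c_r(k+1))$. Take $H$ from Lemma 3. The graphs obtained in this way form a monadically dependent class. By Lemma 1, we may identify the vertex set with $[n]$ so that every set $W_r[v]$ in $H$ has size at most
$$w\le n^{3c_r\delta+o(1)}=n^{\epsilon/(2k+2)+o(1)}. \tag{2}$$

*Localizing $T$.* For $z\in[n]$, let $U_z$ be the ball of radius $3\ell k$ around $z$ in $H[\{z,\dots,n\}]$, and let $S_z=W_r[z]$. Also put $U_0=[n]$ and $S_0=\emptyset$. If $z\ge1$ and $v\in U_z$, then $z\in W_r[v]$. Hence each vertex lies in at most $w+1$ of the sets $U_z$.

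Say that $T$ is *linked* in a graph if it is connected under the relation "at distance at most $3\ell$". We claim that for each $T$ with $2\le|T|\le k$ there is a $z$ such that $T\subseteq U_z$ and $T$ is not linked in $H\ominus S_z$.

Take the least $z\ge0$ for which $T$ is not linked in $H\ominus[z]$. It exists because $H\ominus[n]$ has no edges. If $z=0$, the claim holds. Otherwise $T$ is connected by at most $k-1$ paths of length at most $3\ell$ in $H[\{z,\dots,n\}]$, and one of them contains $z$. Thus $T\subseteq U_z$.

Now consider a path of length at most $3\ell$ in $H$ that starts in $U_z$ and meets $[z]$. Its first vertex in $[z]$ belongs to $W_r[z]=S_z$. So every path of length at most $3\ell$ between distinct vertices of $T$ in $H\ominus S_z$ is also a path in $H\ominus[z]$. The claim follows.

*Constructing pairs.* Fix $z$, and measure distances in $H'=H\ominus S_z$. Let $\mu(u)$ be the smallest vertex within distance $\ell$ of $u$. Let $W'(v)$ be the set $W_{2\ell}[v]$ computed in $H'$, so $|W'(v)|\le w$. Then
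$$\mathrm{dist}(u,v)\le\ell\ \Longrightarrow\ \mu(u)\in W'(v)\ \Longrightarrow\ \mathrm{dist}(u,v)\le3\ell. \tag{3}$$
The first implication holds because there is a walk of length at most $2\ell$ from $v$ through $u$ to $\mu(u)$ inside the ball of radius $\ell$ around $u$. The second is the triangle inequality.

For $Z\subseteq[n]$, define
$$X_{z,Z}:=\{u\in U_z\mid \mu(u)\in Z\},\qquad Y_{z,Z}:=\{v\in U_z\mid W'(v)\cap Z=\emptyset\}.$$
By (3), these sets are at distance more than $\ell=3\rho$. Place each vertex $v$ in the layer with index
$$\min\{\rho,\lfloor \mathrm{dist}(v,X_{z,Z})/3\rfloor\}.$$
Layers whose indices differ by at least two are at distance at least $4$. By Lemma 3, the pair is $(\rho,(4h+2)w)$-separated, and $(4h+2)w\le n^\epsilon$ by (2).

*Choosing few sets $Z$.* Fix $T$ and a value of $z$ given by the claim. Partition $T$ into nonempty sets $T_1,T_2$ at distance more than $3\ell$ in $H'$. By (3), no $\mu(u)$ with $u\in T_1$ lies in any $W'(v)$ with $v\in T_2$.

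Put each vertex in $Z$ independently with probability $p=1/(2kw)$. With probability at least $p^k(1-kwp)=p^k/2$, we have $T_1\subseteq X_{z,Z}$ and $T_2\subseteq Y_{z,Z}$. There are at most $n^k$ sets $T$. By the union bound, some list of $L=\lceil2(k+1)p^{-k}\ln n\rceil$ sets $Z$ serves all of them.

Use the pairs $(X_{z,Z},Y_{z,Z})$ for all $z$ and all $Z$ in this list. Each vertex lies in at most $(w+1)L=O(w^{k+1}\log n)$ pairs. By (2), this is at most $n^\epsilon$ for large $n$. $\square$

## 3. FPT Formulations for First-Order Polytopes

Separation controls only adjacency. We next show that, given enough layers, it controls every first-order formula. The *quantifier rank* of a formula is the nesting depth of its quantifiers. The proof combines the usual Ehrenfeucht–Fraïssé composition argument with the Sauer–Shelah lemma.

**Lemma 4.** *Let $\varphi(\bar x;\bar y)$ have quantifier rank $q$, with $\bar x$ and $\bar y$ nonempty, and put $\rho=2^{q+1}$. There is a constant $C$, depending only on $\mathcal C$ and $\varphi$, with the following property. If $t\ge2$ and $X,Y$ are $(\rho,t)$-separated in a colored graph from $\mathcal C$, then the matrix*
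$$\bigl([\varphi(\bar a;\bar b)]\bigr)_{\bar a\in X^{|\bar x|},\ \bar b\in Y^{|\bar y|}}$$
*has at most $t^C$ distinct rows.*

*Proof.* Let $\lambda(v)$ be the index of the layer containing $v$. For each ordered pair $(i,j)$ with $|i-j|\ge2$, choose at most $t$ vertices whose columns span the $L_i\times L_j$ submatrix. Let $A$ be the set of all chosen vertices, so $|A|\le(\rho+1)^2t$.

Two vertices of $L_i$ with the same trace on $A$ have the same neighbors in each $L_j$ with $|i-j|\ge2$. Applying this to both ends of a pair gives:

$(*)$ If $|\lambda(u)-\lambda(v)|\ge2$, then the layers of $u,v$ and their traces on $A$ determine whether they are adjacent.

For tuples of equal length, write $\bar a\equiv_0\bar a'$ if they satisfy the same atomic formulas, using the colors in $\varphi$, and corresponding entries have the same layer and the same trace on $A$. Write $\bar a\equiv_{j+1}\bar a'$ if for each vertex $c$ there is a vertex $c'$ with $\bar ac\equiv_j\bar a'c'$, and conversely. By induction, $\equiv_j$ refines $\equiv_0$, and tuples related by $\equiv_j$ satisfy the same formulas of quantifier rank at most $j$.

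*There are few classes.* For fixed $j$ and $m$, we claim that $\equiv_j$ has $t^{O(1)}$ classes of $m$-tuples. For $j=0$, this follows from Theorem 2 applied to the traces on $A$.

For the induction step, note that $\equiv_j$ is defined by a fixed formula, using additional colors for $A$ and the layers. Choose a set $\mathcal R$ of representatives of its classes of $(m+1)$-tuples. The $\equiv_{j+1}$-class of $\bar a$ is determined by
$$\{\bar z\in\mathcal R\mid \exists c\ (\bar ac\equiv_j\bar z)\}.$$
By monadic dependence, these sets form a family whose VC-dimension is bounded in terms of $\mathcal C,\varphi,j$ and $m$. Theorem 2 bounds their number by a polynomial in $|\mathcal R|$, proving the claim.

*The classes compose.* Suppose that $\bar a\equiv_j\bar a'$, that $\bar b\equiv_j\bar b'$, and that
$$\min\lambda(\bar b)-\max\lambda(\bar a)\ge2^{j+1}.$$
We claim that $\bar a\bar b\equiv_j\bar a'\bar b'$. For $j=0$, this follows from $(*)$.

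For $j\ge1$, consider a vertex $c$. If $\lambda(c)\le\max\lambda(\bar a)+2^j$, append it to $\bar a$ and choose $c'$ with $\bar ac\equiv_{j-1}\bar a'c'$. Otherwise append it to $\bar b$ and choose $c'$ with $\bar bc\equiv_{j-1}\bar b'c'$. In both cases the gap between the two tuples remains at least $2^j$. Induction gives $\bar a\bar bc\equiv_{j-1}\bar a'\bar b'c'$. The converse direction is symmetric, so the claim holds.

Finally, take $j=q$ and $\bar b'=\bar b$. Tuples from $X$ in the same $\equiv_q$-class have the same row, and there are $t^{O(1)}$ classes. $\square$

**Theorem 4.** *Let $\mathcal C$ be monadically dependent, let $\varphi(x_1,\dots,x_k)$ be a first-order formula with $k\ge1$, and let $\epsilon>0$. For every colored $n$-vertex graph $G$ from $\mathcal C$,*
$$\mathrm{xc}(P_\varphi(G))=O(n^{1+\epsilon}).$$
*The hidden constant depends only on $\mathcal C$, $\varphi$ and $\epsilon$.*

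*Proof.* We prove by induction on $k$, for all formulas and all $\epsilon$, that every nonempty $U\subseteq V(G)$ satisfies
$$\mathrm{xc}\bigl(P(\varphi(G)\cap U^k)\bigr)=O(|U|\,n^\epsilon). \tag{4}$$
We may assume that $n$ is large. For $k=1$, the polytope is empty or a simplex with at most $|U|$ vertices.

Let $k\ge2$. The tuples whose entries are all equal again give a simplex with at most $|U|$ vertices. To handle the others, let $q$ be the quantifier rank of $\varphi$. Let $C$ be the largest of the constants in Lemma 4 over all divisions of the free variables into two nonempty groups. Put $\delta=\min\{1,\epsilon/(C+2)\}$.

Apply Proposition 1 with $\rho=2^{q+1}$ and with $\delta$ in place of $\epsilon$. Intersect both sets of each pair with $U$, and discard the pairs that have an empty side. The resulting family $\mathcal P$ consists of $(\rho,n^\delta)$-separated pairs, and
$$\sum_{(X,Y)\in\mathcal P}(|X|+|Y|)\le|U|\,n^\delta. \tag{5}$$

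Every nonconstant tuple in $U^k$ lies in $X^I\times Y^{J}$ for some $(X,Y)\in\mathcal P$ and some partition of $[k]$ into nonempty sets $I,J$. Fix such a choice, and write the formula as $\varphi(\bar x;\bar y)$ accordingly. By Lemma 4, its matrix on $X^I\times Y^J$ has at most $n^{C\delta}$ distinct rows. For a representative $\bar a$ of each row, define
$$R_{\bar a}:=\{\bar x\in X^I\mid \forall\bar y\in Y^J\ (\varphi(\bar x;\bar y)\leftrightarrow\varphi(\bar a;\bar y))\},$$
$$R'_{\bar a}:=\{\bar y\in Y^J\mid\varphi(\bar a;\bar y)\}.$$
Then
$$\varphi(G)\cap(X^I\times Y^J)=\bigcup_{\bar a}R_{\bar a}\times R'_{\bar a}.$$

Introduce colors for $X$, for $Y$, and for each entry of $\bar a$. The relations $R_{\bar a}$ and $R'_{\bar a}$ are then defined by formulas that depend only on $\varphi$ and $I$ and have fewer than $k$ free variables. Apply the induction hypothesis to them with exponent $\delta$, and with $X$ and $Y$ in place of $U$. Since $P(R_{\bar a}\times R'_{\bar a})=P(R_{\bar a})\times P(R'_{\bar a})$, this product has extension complexity $O((|X|+|Y|)n^\delta)$. Therefore
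$$\mathrm{xc}\bigl(P(\varphi(G)\cap U^k)\bigr)\le 1+|U|+\sum_{(X,Y)\in\mathcal P}2^k\,n^{C\delta}\cdot O\bigl((|X|+|Y|)n^\delta\bigr) \tag{6}$$
$$=O\bigl(|U|\,n^{(C+2)\delta}\bigr). \tag{7}$$
Inequality (6) uses Theorem 1, and (7) uses (5). This proves (4). Taking $U=V(G)$ gives the theorem. $\square$

**Corollary 1.** *On a monadically dependent class, the polytopes of independent sets, cliques, dominating sets and connected dominating sets of size $k$ have extended formulations of size $f(k,\epsilon)n^{1+\epsilon}$, where $f$ depends on the class. The same holds for hitting sets of size $k$ in hypergraphs whose incidence graphs lie in such a class, with $n$ counting vertices and hyperedges.*

*Proof.* Each property is expressed by a first-order formula on $k$ distinct vertices. For hitting sets, use a color to distinguish vertices from hyperedges. Apply Theorem 4 and add up the $k$ blocks of variables. $\square$

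The hitting set formulations in [4] require hyperedges of bounded size. Corollary 1 allows any size, but restricts the incidence graph.

## 4. Lower Bounds for the Other Hereditary Classes

For the converse we use the forbidden induced subgraphs found in [6]. An $r$-*crossing of order* $m$ has vertices $a_i$, $b_j$ and $c^1_{ij},\dots,c^r_{ij}$ for $i,j\in[m]$. Each sequence $c^1_{ij},\dots,c^r_{ij}$ is a path. The remaining edges depend on the kind of crossing.

- In a *star* crossing, $a_i$ is adjacent to every $c^1_{ij}$, and $b_j$ is adjacent to every $c^r_{ij}$.
- A *clique* crossing is obtained from a star crossing by turning the neighborhood of each $a_i$ and each $b_j$ into a clique.
- In a *half-graph* crossing, $a_i$ is adjacent to $c^1_{i'j}$ when $i\le i'$, and $b_j$ is adjacent to $c^r_{ij'}$ when $j\le j'$.

The vertices fall into $r+2$ *sorts*, namely $a,c^1,\dots,c^r,b$. A *flipped* crossing is obtained by complementing adjacency between some pairs of sorts and within some sorts. The *comparability grid* of order $m$ has vertex set $[m]^2$, with two distinct vertices adjacent when they are comparable coordinatewise.

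**Theorem 5** (Dreier, Mählmann and Toruńczyk [6]). *Let $\mathcal C$ be hereditary and not monadically dependent.*

1. *Either $\mathcal C$ contains all comparability grids, or for some $r\ge1$ it contains flipped $r$-crossings of arbitrarily large order.*
2. *There are formulas $\nu(x)$ and $\eta(x,y)$ without colors, and a constant $b$, with the following property. Every graph $J$ with at least two vertices is isomorphic to the graph with vertex set $\nu(G)$ and adjacency $\eta$, for some $G\in\mathcal C$ with at most $|V(J)|^b$ vertices.*

We also use the correlation polytope $\mathrm{COR}(m):=\mathrm{conv.hull}\{yy^T\mid y\in\{0,1\}^m\}$. Its extension complexity is exponential [8], and in fact at least $1.5^m$ [14].

**Proposition 2.** *Let $\mathcal C$ be hereditary and not monadically dependent. For each $t\ge1$ there is a graph $F$ with $O(t^2)$ vertices such that $\mathrm{xc}(\mathrm{IND}_F(G))\ge|V(G)|^{t/5}$ for infinitely many $G\in\mathcal C$. The hidden constant depends only on $\mathcal C$.*

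*Proof.* If $\mathcal C$ contains arbitrarily large flipped $r$-crossings, then one kind and one choice of flips occurs for infinitely many orders. By heredity it occurs for every order $m$. Call the resulting graph $G_m$.

Otherwise, put $r=1$. Let $G_m$ be the subgraph of the comparability grid on $\{0,\dots,m\}^2$ induced by $a_i=(i,0)$, $b_j=(0,j)$ and $c^1_{ij}=(i,j)$, for $i,j\in[m]$. Its edges between different sorts are those of a half-graph crossing.

In every case, adjacency in $G_m$ depends only on the sorts of the two vertices, on how their $i$-indices compare, and on how their $j$-indices compare.

Let $N=2^s$ and $m=tN$. Divide $[m]$ into consecutive intervals $I_1,\dots,I_t$ of length $N$. For $\alpha\in I_1\times\dots\times I_t$, let $\sigma(\alpha)$ be the tuple with entries
$$a_{\alpha_p},\qquad b_{\alpha_q},\qquad c^l_{\alpha_p\alpha_q}\qquad(p,q\in[t],\ l\in[r]).$$
All these tuples induce the same labeled graph $F$. It has $2t+rt^2$ vertices and does not depend on $N$.

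In $\mathrm{IND}_F(G_m)$, set to zero every coordinate that vanishes on all the tuples $\sigma(\alpha)$. Consider an embedding of $F$ in the resulting face. Its entries of sorts $a$ and $b$ have the form $a_{\alpha_p}$ and $b_{\beta_q}$, with $\alpha_p\in I_p$ and $\beta_q\in I_q$.

Adjacency between consecutive sorts $c^l$ forces the $r$ entries belonging to $(p,q)$ to share one pair of indices $(i_{pq},j_{pq})$. The coordinates set to zero force $i_{pp}=j_{pp}$. Finally, adjacency to the sorts $a$ and $b$ gives
$$\alpha_p\le i_{pq},\qquad \beta_q\le j_{pq}. \tag{8}$$
These conclusions are unaffected by flips, since the same flips occur in $F$.

The index of an entry is a linear function of its unit vector. Thus (8) consists of valid linear inequalities for the face, and making them all tight gives a smaller face. On it, $i_{pq}=\alpha_p$, $j_{pq}=\beta_q$ and $\alpha_p=\beta_p$. Its vertices are therefore exactly the tuples $\sigma(\alpha)$.

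Identify each $I_p$ with $\{0,1\}^s$, so that $\alpha$ ranges over $\{0,1\}^{ts}$. The entry $c^1_{\alpha_p\alpha_q}$ determines every product of a bit of $\alpha_p$ with a bit of $\alpha_q$. Hence the face maps linearly onto $\mathrm{COR}(ts)$, and
$$\mathrm{xc}(\mathrm{IND}_F(G_m))\ge1.5^{ts}\ge N^{t/2}.$$
Since $G_m$ has at most $3rt^2N^2$ vertices, the claim follows for all large $N$. $\square$

**Theorem 6.** *For a hereditary graph class $\mathcal C$, the following are equivalent. In each bound, $G$ ranges over $\mathcal C$ and $n=|V(G)|$.*

1. *$\mathcal C$ is monadically dependent.*
2. *For every first-order formula $\varphi$ and every $\epsilon>0$, we have $\mathrm{xc}(P_\varphi(G))=O(n^{1+\epsilon})$.*
3. *There are a constant $c$ and a function $f$ such that $\mathrm{xc}(P_\varphi(G))\le f(\varphi)n^c$ for every first-order formula $\varphi$.*
4. *There are a constant $c$ and a function $f$ such that $\mathrm{xc}(\mathrm{IND}_F(G))\le f(|V(F)|)n^c$ for every graph $F$.*

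*Proof.* Theorem 4 shows that the first statement implies the second, which implies the third. The third implies the fourth because induced embeddings of $F$ are described by a quantifier-free formula. Proposition 2, applied with $t>5c$, shows that the fourth implies the first. $\square$

## 5. Conclusion

Among hereditary classes, monadic dependence is exactly the condition under which all first-order problems have FPT extended formulations. One consequence is that FPT formulations of any polynomial degree for induced subgraph isomorphism already imply formulations of almost linear size for every first-order problem.

The bound $\mathrm{xc}(P_\varphi(G))\le n^k$ always holds, by listing the solutions. Göös et al. [12] came close to the exponential lower bound for independent set polytopes discussed in [4]. Pelleriti and Pokutta [18] have now shown that some $m$-vertex graphs of bounded degree have independent set polytopes of extension complexity $2^{\Omega(m)}$. With their result, listing the solutions is optimal on the hard side of the dichotomy, up to a constant factor in the exponent.

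**Remark 1.** *Let $\mathcal C$ be hereditary and not monadically dependent. There is a $c>0$ such that, for every $k\ge2$, some formula $\varphi_k$ with $k$ free variables satisfies $\mathrm{xc}(P_{\varphi_k}(G))\ge|V(G)|^{ck}$ for infinitely many $G\in\mathcal C$.*

*Proof.* Take an $m$-vertex graph $\Gamma$ from [18], with $m$ large in terms of $k$. Divide its vertices into $k$ nearly equal groups, and let $N_i$ be the closed neighborhood of group $i$.

Form a graph $J$ whose vertices are the pairs $(i,S)$, where $S\subseteq N_i$ is independent in $\Gamma$. Join $(i,S)$ and $(i',S')$ if $S$ and $S'$ disagree on $N_i\cap N_{i'}$. Every edge of $\Gamma$ lies within some $N_i$, so the independent $k$-sets of $J$ correspond to the independent sets of $\Gamma$. Hence $\mathrm{STAB}_k(J)$ maps linearly onto the independent set polytope of $\Gamma$.

The graph $J$ has $2^{O(m/k)}$ vertices. By Theorem 5, it is defined by $\nu$ and $\eta$ in some $G\in\mathcal C$ with $2^{O(m/k)}$ vertices. Let $\varphi_k$ say that $x_1,\dots,x_k$ are distinct, satisfy $\nu$, and are pairwise nonadjacent under $\eta$. Then $\mathrm{xc}(P_{\varphi_k}(G))\ge\mathrm{xc}(\mathrm{STAB}_k(J))\ge2^{\Omega(m)}$, which proves the claim. $\square$

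We leave two questions open. Which monadically dependent classes admit formulations of size $f(\varphi)n$, with no factor $n^\epsilon$? And on which hereditary classes does $\mathrm{STAB}_k$ alone have FPT extended formulations?
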